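\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,times}
\usepackage[numbers]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{example}{Example}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\BR}{\mathcal{BR}}
\newcommand{\Hist}{\mathcal{H}}
\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\err}{\mathrm{err}}
\newcommand{\Lh}{\Lambda_{\mathrm{head}}}
\newcommand{\Lt}{\Lambda_{\mathrm{tail}}}
\newcommand{\KL}[2]{D_{\mathrm{KL}}(#1\,\|\,#2)}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\norm}[1]{\|#1\|}

\title{Bits, Ranks and Bandits:\\ The Exact Order of the Regret-Information Trade-off}
\author{Claude}
\date{Autonomous unpublished manuscript}

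\begin{document}
\maketitle

\begin{abstract}
An agent that knows which decisions are likely to be optimal should suffer less regret. Shufaro, Merlis, Weinberger and Mannor measured such knowledge in bits, and stated upper and lower bounds that differ by $\sqrt{\log K}$ for bandits with $K$ decisions. We determine the worst-case Bayesian regret of linear bandits, up to universal constants, for \emph{every} distribution of the optimal decision, every dimension $d\ge2$ and every horizon $T$. Thompson sampling attains it in all cases. As a consequence, when the optimal decision has entropy at most $R\in[\ln2,\ln K]$, the regret over long horizons has order $\sqrt{dT\min\{d,\,R\ln(eK/d)/\ln K\}}$ for $K\ge d$. For $d\le K\le 2^d$ we also find the order of the regret when the accumulated information is limited to $R$. It is linear in $T$ whenever $R<\ln K$.
\end{abstract}

\section{Introduction}
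In a Bayesian bandit problem, past experience and external advice are both summarized by a prior. The prior induces a distribution $p$ of the optimal decision $\pi^*$, and the entropy of $p$ measures what is left to learn. Russo and Van Roy \cite{rvr} proved that Thompson sampling has regret $O(\sqrt{dTH(\pi^*)})$ in $d$-dimensional linear bandits. Shufaro et al.\ \cite{smwm} asked for converses. They stated lower bounds in terms of this entropy and of the information that the agent accumulates, and left a factor of $\sqrt{\log K}$ open.

Consider two priors with the same entropy. One hesitates between a few decisions, and the other spreads a small probability over very many. There is no reason for them to cost the same regret. We therefore study a finer question, whose answer also settles the question about entropy:
\begin{center}
\emph{How much regret does a given distribution of the optimal decision cost?}
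\end{center}

\subsection{Contributions}
\paragraph{The regret of every distribution.} Theorem~\ref{thm:main} gives an explicit formula for the worst-case Bayesian regret, valid up to universal constants for all $p$, $d$ and $T$. The formula depends on the ranks of the decisions when they are sorted by probability. Its lower bound holds for all agents, and uses nested codes that are hard at every scale simultaneously.

\paragraph{Optimality of Thompson sampling.} The upper bound is attained by unmodified Thompson sampling. One step of the proof shows that its expected regret in round $t$ is at most $20d/\sqrt t$ under any prior. For fixed finite decision sets of any size, this removes the factor $\sqrt{\log T}$ from the bound of Dong and Van Roy \cite{dvr}.

\paragraph{Tight regret-information trade-offs.} Theorems~\ref{thm:mi} and~\ref{thm:entropy} give matching bounds under the two information constraints of \cite{smwm}; see Table~\ref{tab}. Under the entropy constraint, their lower rate is the right one when $K=d$. The upper rate of \cite{rvr} is the right one when $K\ge d^2$ and the entropy is at most $d$.

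\medskip
Section~\ref{sec:setting} fixes the model, Section~\ref{sec:main} states the main theorem, and Section~\ref{sec:info} applies it to information constraints. Section~\ref{sec:related} discusses earlier work and Section~\ref{sec:concl} concludes. All proofs are in the appendices.

\section{Setting and Preliminaries}\label{sec:setting}
Let $K,d\ge2$. A \emph{task} consists of known vectors $a_1,\dots,a_K\in\R^d$ and a known prior $P$ over models. A model $M$ assigns to each decision $i\in[K]$ a reward distribution on $[-1,1]$ with mean $\ip{a_i}{\theta}$, where $\theta=\theta(M)\in\R^d$. The optimal decision is $\pi^*=\arg\max_i\ip{a_i}{\theta}$, with ties broken by a fixed rule.

The model is drawn once. In round $t$ the agent chooses $\pi_t\in[K]$ using the history $\Hist_{t-1}=(\pi_s,r_s)_{s<t}$ and private randomness, and observes a fresh reward $r_t$ of that decision. Its Bayesian regret is
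\[
\BR_P(T)=\E\sum_{t=1}^T\ip{a_{\pi^*}-a_{\pi_t}}{\theta}.
\]
Thompson sampling draws $\pi_t$ from the posterior $P_t(\cdot)=\Prob(\pi^*\in\cdot\mid\Hist_{t-1})$, independently of $M$ given $\Hist_{t-1}$.

We write $p_i=\Prob(\pi^*=i)$, label the decisions so that $p_1\ge p_2\ge\cdots$, and put $p_i=0$ for $i>K$. The \emph{worst-case Bayesian regret of $p$} is
\[
\BR^*(p,d,T)=\sup_{\text{tasks in $\R^d$ with }\pi^*\sim p}\ \inf_{\text{agents}}\ \BR_P(T).
\]

\begin{example}[Multi-armed bandit, MAB]
Take $d=K$ and the standard basis $a_i=e_i$. Every $K$-armed bandit with rewards in $[-1,1]$ has this form.
\end{example}

\begin{example}[Nearest-point task]\label{ex:np}
Fix $\epsilon>0$. The decisions are finitely many points $x\in\R^D$, and the model is a hidden point $z\in\R^D$. Rewards are $\pm1$ with mean
\[
\mu_z(x)=\epsilon\big(\ip xz-\tfrac12\norm x^2\big)=\tfrac\epsilon2\big(\norm z^2-\norm{z-x}^2\big).
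\]
This is linear in dimension $D+1$, with decision vector $(x,-\frac12\norm x^2)$ and $\theta=\epsilon(z,1)$. The optimal decision is the point nearest to $z$.
\end{example}

\paragraph{Additional notations.} Entropy and mutual information are in nats, and $H_2$ is the binary entropy. We write $x\lesssim y$ if $x\le Cy$ for a universal constant $C$, and $x\asymp y$ if also $y\lesssim x$. The norm $\norm\cdot$ is Euclidean, and $\norm v_W^2=v^\top Wv$. Throughout,
\[
\varphi(x)=\min\{x,\sqrt x\},\qquad L_i=\min\{d,\ \ln(ei/d)\}\quad(i\ge d).
\]

\begin{table}[t]
\centering\small
\caption{Regret under information constraints, up to constants. The function $\err_K$ and the ranges of the parameters are given in Theorems~\ref{thm:mi} and~\ref{thm:entropy}. The square-root terms in the first two rows are capped at $T$.}\label{tab}
\medskip
\renewcommand{\arraystretch}{1.35}
\begin{tabular}{lll}
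\toprule
Problem & Lower bound stated in \cite{smwm} & Exact order\\
\midrule
MAB, information $\le R$ & $\sqrt{KT\ln K/R}$ & $T\,\err_K(R)+\sqrt{KT}$\\
Linear, information $\le R$ & $\sqrt{dT\ln K/R}$ & $T\,\err_K(R)+\sqrt{dT\ln(eK/d)}$\\
MAB, $H(\pi^*)\le R$ & $\sqrt{KTR/\ln K}$ & $\sqrt{KTR/\ln K}$\\
Linear, $H(\pi^*)\le R$ & $\sqrt{dTR/\ln K}$ & $\sqrt{dT\min\{d,\,R\ln(eK/d)/\ln K\}}$\\
\bottomrule
\end{tabular}
\end{table}

\section{Regret Bounds for Every Distribution of the Optimal Decision}\label{sec:main}
We call the $d$ most likely decisions the head and the others the tail. Define $\Lambda=\Lh+\Lt$, where
\[
\Lh=\sum_{i=2}^d\varphi(Tp_i),\qquad
\Lt=\min_{k\ge d}\Bigg\{\sqrt{dT\sum_{d<i\le k}p_iL_i}+T\sum_{i>k}p_i\Bigg\}.
\]

\begin{theorem}\label{thm:main}
There is a universal constant $c>0$ such that for all $K,d\ge2$, all $T\ge1$ and every distribution $p$ on $[K]$,
\[
c\,\Lambda\le\BR^*(p,d,T)\le46\,\Lambda .
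\]
Thompson sampling has regret at most $46\Lambda$ on every task in $\R^d$ with $\pi^*\sim p$. The lower bound holds already for tasks with $\pm1$ rewards and an almost surely unique optimal decision.
\end{theorem}

For fixed $p$ and $d$ and all sufficiently large $T$, the theorem reads
\[
\BR^*(p,d,T)\asymp\sqrt T\,\Bigg(\sum_{i=2}^d\sqrt{p_i}+\sqrt{d\sum_{i>d}p_i\min\{d,\ln(ei/d)\}}\Bigg).
\]
Each head decision may need its own exploration, so these costs add. Tail decisions share their exploration, so their costs add in squares. At shorter horizons the least likely decisions are not worth exploring, which explains the linear terms in $\Lambda$. For example, if $p_i\propto i^{-2}$ the regret is $O(\sqrt T\ln d)$, whereas the entropy bound gives $O(\sqrt{dT})$.

For the upper bound we split the regret among the decisions. Let $\theta_t=\E[\theta\mid\Hist_{t-1}]$ and $\theta_t^S=\E[\theta\mid\Hist_{t-1},\pi^*\in S]$, and write $i$ for the set $\{i\}$. The regret of Thompson sampling is $\sum_i\rho_i$, where
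\[
\rho_i=\E\sum_{t=1}^TP_t(i)\ip{a_i}{\theta_t^i-\theta_t}.
\]

\begin{proposition}\label{prop:upper}
On every task, Thompson sampling satisfies the following.
\begin{enumerate}
\item[(a)] For every $i$, $\ \rho_i\le\min\{2x,\sqrt{8x}\}$, where $x=Tp_i(1-p_i)$.
\item[(b)] For every $S\subseteq\{d+1,\dots,K\}$, $\ \sum_{i\in S}\rho_i\le4\sqrt{dT\sum_{i\in S}p_i\ln(ei/d)}$.
\item[(c)] For every $S\subseteq[K]$, $\ \sum_{i\in S}\rho_i\le42\,d\sqrt{Tp(S)}$. Moreover, the expected regret in round $t$ is at most $20d/\sqrt t$.
\end{enumerate}
\end{proposition}

The proof is in Appendix~\ref{app:upper}. The lower bound uses nearest-point tasks in which the origin is optimal with probability at least $1/2$. An agent must either pay for exploration when the origin is optimal, or miss the other decisions when they are optimal. The difficulty is to make all parts of the tail hard at once. Giving each part its own subspace would yield only the largest of their contributions to $\sum_ip_iL_i$. We instead nest codes of increasing lengths in the same coordinates. The construction is in Appendix~\ref{app:hard}, and Appendix~\ref{app:lower} adapts it to an arbitrary $p$.

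Maximizing over $p$ gives the unconstrained worst case.

\begin{corollary}\label{cor:minimax}
For $K\ge d\ge2$ and $T\ge1$, $\ \sup_p\BR^*(p,d,T)\asymp\min\{T,\sqrt{dTL_K}\}$, and Thompson sampling attains this order.
\end{corollary}

\section{Information-Theoretic Upper and Lower Bounds}\label{sec:info}
\subsection{Mutual Information Constraint}
Following Proposition~4.3 of \cite{smwm}, we limit the accumulated information by constraining the observations. A \emph{filter} is a possibly randomized rule that computes an observation $\tilde O_t$ from the decisions and rewards up to round $t$. The agent sees only $\tilde\Hist_t=(\pi_s,\tilde O_s)_{s\le t}$. Define
\[
\BR^*_{\mathrm{MI}}(R)=\sup_{\text{tasks with $K$ decisions in }\R^d}\ \inf\big\{\BR_P(T):I(\pi^*;\tilde\Hist_T)\le R\big\},
\]
where the infimum is over filters and agents. The identity filter is allowed, so lower bounds also apply to agents with $I(\pi^*;\Hist_T)\le R$. For $0\le R\le\ln K$, let $\err_K(R)$ be the unique $u\in[0,1-1/K]$ with
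\[
H_2(u)+u\ln(K-1)=\ln K-R.
\]

\begin{theorem}\label{thm:mi}
For $2\le d\le K\le2^d$, $\ 0\le R\le\ln K$ and $T\ge1$,
\[
\BR^*_{\mathrm{MI}}(R)\asymp T\,\err_K(R)+\min\big\{T,\sqrt{dT\ln(eK/d)}\big\}.
\]
\end{theorem}

If $R\le\frac12\ln K$, then $\err_K(R)\ge1/10$. Hence, in its range of $K$, Theorem~\ref{thm:mi} implies the lower bound $\sqrt{dT\ln K/R}$ of Proposition~4.1 of \cite{smwm}, capped at $T$. It strengthens that bound to linear growth for every $R<\ln K$.

It also shows that the $O(\sqrt T)$ upper bound in their Proposition~4.3 cannot hold for general constrained observations. For a concrete example, take two arms with deterministic rewards $1$ and $-1$ in a uniformly random order. Let the filter erase all observations with probability $1/2$, and none otherwise. Exactly half a bit is accumulated, and every agent has regret at least $T/2$.

\subsection{Entropy Constraint}
We now constrain the prior and leave the agent free.

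\begin{theorem}\label{thm:entropy}
For $K\ge d\ge2$, $\ \ln2\le R\le\ln K$ and $T\ge d\ln^2K$,
\[
\sup_{p:\,H(p)\le R}\BR^*(p,d,T)\asymp\sqrt{dT\min\Big\{d,\ R\,\frac{\ln(eK/d)}{\ln K}\Big\}}.
\]
Thompson sampling satisfies the upper bound for every $T\ge1$.
\end{theorem}

Until it saturates at $d^2T$, the squared regret is thus proportional to the missing information. The exchange rate has order $KT/\ln K$ per bit in an MAB, and $dT$ per bit when $K\ge d^2$. Our lower bound concerns the worst prior of a given entropy. Unlike Proposition~4.5 of \cite{smwm}, it makes no assumption on the agent. Both theorems are proved in Appendix~\ref{app:info}.

\section{Related Work}\label{sec:related}
\paragraph{Bayesian setting.} Thompson sampling has regret $O(\sqrt{KT})$ in an MAB \cite{bl}, and $O(d\sqrt{T\log T})$ in linear bandits \cite{dvr}. Liu and Li \cite{ll} studied, in a special case, its dependence on the prior mass of the true model. The closest predecessor of Theorem~\ref{thm:main} is Lattimore's Pareto regret frontier for the MAB \cite{pareto}. For long horizons, the order of $\BR^*(p,K,T)$ can be derived from that frontier by minimax duality, though this says nothing about Thompson sampling. Our lower bound for the head uses his construction. The new parts of Theorem~\ref{thm:main} are the tail and the optimality of Thompson sampling. Cutkosky et al.\ \cite{hints} studied a related trade-off for a single favored decision in linear bandits.

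\paragraph{Minimax rates for linear bandits.} The rates in Corollary~\ref{cor:minimax} have appeared in neighboring settings. Ito \cite{ito} obtained $\sqrt{dT\log(K\min\{1,S/d\})}$ for contextual linear bandits with $S$ contexts. The preprint \cite{drift} obtains a lower bound of order $\sqrt{dT\log(K/d)}$ from codes on orthogonal blocks, with losses that depend on the feedback. Our tasks also use blocks of codes, but have one fixed parameter. Wang \cite{wang} and Gopalan \cite{gopalan} recently proved frequentist $O(d\sqrt T)$ bounds, for phased elimination and for Gaussian sampling with infrequent updates of the mean. Like our Proposition~\ref{prop:upper}(c), Gopalan's proof avoids the elliptical potential lemma by tracking the uncertainty in the sampled directions. Gouverneur et al.\ \cite{gouv} state this rate for a two-step variant of Thompson sampling under a smoothness assumption. None of these rates depends on $p$.

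\paragraph{Information-theoretic methods.} The regret decomposition and the comparison of regret with information gain are from \cite{rvr}. The use of Hellinger distance and of potentials other than Shannon entropy follows \cite{ls19,zl}; see also \cite{bs}. Our potential interpolates between the Shannon and the $1/2$-Tsallis entropies. Lower bounds built from a safe decision and one special block appear in bandits with expert advice \cite{ito,cim}. Lemma~\ref{lem:hide} is a soft-covering argument in the sense of channel resolvability \cite{hv}, made uniform over adaptive agents. The linear term in Theorem~\ref{thm:mi} comes from Fano's inequality, the tool proposed in \cite{smwm}.

\section{Conclusions and Future Work}\label{sec:concl}
The worst-case Bayesian regret of a linear bandit is determined, up to constants, by the dimension, the horizon and the sorted probabilities of being optimal. Thompson sampling attains it, and the trade-offs with entropy and with accumulated information follow.

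\paragraph{Limitations.} Our lower bounds are worst-case over decision sets and priors, and a particular task may be much easier. The constant $c$ is very small and was not optimized. Theorem~\ref{thm:mi} leaves open the exact order when $K>2^d$. We do not treat contexts or reinforcement learning.

\appendix
\section{Useful Facts}
Besides the inequalities of Hoeffding, Pinsker and Fano, we use the following standard results.
\begin{enumerate}
\item[(F1)] (Kiefer--Wolfowitz; \cite[Theorem 21.1]{book}.) If $a_1,\dots,a_K$ span $\R^n$, some convex combination $\Gamma$ of the matrices $a_ia_i^\top$ is invertible and satisfies $\norm{a_i}^2_{\Gamma^{-1}}\le n$ for all $i$.
\item[(F2)] (Logarithmic Sobolev inequality; \cite[Theorem 5.1]{blm}.) Let $w$ be uniform on $\{\pm1\}^m$, and let $w^j$ be $w$ with coordinate $j$ flipped. For every real function $f$,
\[
\E\Big[f(w)^2\ln\frac{f(w)^2}{\E f(w)^2}\Big]\le\frac12\sum_{j=1}^m\E\big(f(w)-f(w^j)\big)^2.
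\]
\item[(F3)] (VC dimension and Sauer's lemma; \cite[Chapter 4]{wain}.) As $f$ ranges over a $v$-dimensional vector space of functions on an $n$-point set, there are at most $(n+1)^v$ distinct sets $\{f>0\}$.
\item[(F4)] Two distributions on $\{\pm1\}$ with means $\mu,\mu'\in[-\frac12,\frac12]$ have KL divergence at most their $\chi^2$ divergence, which is at most $2(\mu-\mu')^2$. For a fixed agent, the KL divergence between the histories under two models is the expected sum of the divergences of the rewards \cite[Lemma 15.1]{book}. Also, $\sum_r(\sqrt{Q(r)}-\sqrt{Q'(r)})^2\le\KL Q{Q'}$.
\end{enumerate}

\section{Proofs for Section \ref{sec:main}}
\subsection{Proof of Proposition \ref{prop:upper} and of the Upper Bound}\label{app:upper}
We work in the span of the $a_i$, whose dimension is at most $d$. There $\theta$ is bounded. Write $\E_t=\E[\cdot\mid\Hist_{t-1}]$. Terms that belong to sets of posterior probability zero are taken to be zero. Define
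\[
\Sigma_t=\sum_jP_t(j)a_ja_j^\top,\qquad \ell_t(i)=P_t(i)\,a_i^\top\Sigma_t^+a_i,\qquad h_t(S)^2=\E_t\big(\sqrt{P_{t+1}(S)}-\sqrt{P_t(S)}\big)^2,
\]
where $\Sigma_t^+$ is the pseudoinverse. Then $0\le\ell_t(i)\le1$ and $\sum_i\ell_t(i)\le d$.

\begin{lemma}\label{lem:hell}
For every $S\subseteq[K]$ and $i\in[K]$, with $q=p(S)$,
\begin{gather}
P_t(i)\ip{a_i}{\theta_t^i-\theta_t}\le2\sqrt{\ell_t(i)}\,h_t(i),\label{eq:one}\\
\E\sum_{t=1}^T\sum_{j\in S}P_t(j)\ip{a_j}{\theta_t^S-\theta_t}\le\sqrt{8Tq(1-q)}.\label{eq:set}
\end{gather}
\end{lemma}
\begin{proof}
Let $Q_j$ be the law of $r_t$ given $\Hist_{t-1}$ and $\pi_t=j$. By Bayes' rule, conditioning further on $\pi^*\in S$ multiplies $Q_j$ by the density $f=P_{t+1}(S)/P_t(S)$. Since $|r_t|\le1$ and $\int(\sqrt f+1)^2dQ_j\le4$, Cauchy--Schwarz gives
\[
\ip{a_j}{\theta_t^S-\theta_t}^2=\Big(\int r\,(f-1)\,dQ_j\Big)^2\le4\int(\sqrt f-1)^2dQ_j.
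\]
Averaging over $j\sim P_t$ gives $P_t(S)\norm{\theta_t^S-\theta_t}^2_{\Sigma_t}\le4h_t(S)^2$. When $P_t(i)>0$ the vector $a_i$ lies in the range of $\Sigma_t$, so Cauchy--Schwarz yields \eqref{eq:one}. It also shows that the inner sum in \eqref{eq:set} is at most $\sqrt{P_t(S)}\,\norm{\theta_t^S-\theta_t}_{\Sigma_t}\le2h_t(S)$.

As $P_t(S)$ is a martingale, we have $h_t(S)^2=2\sqrt{P_t(S)}\,\big(\sqrt{P_t(S)}-\E_t\sqrt{P_{t+1}(S)}\big)$ and $q\le\E\sqrt{P_t(S)}\le\sqrt q$. By Cauchy--Schwarz and telescoping,
\[
\Big(\E\sum_th_t(S)\Big)^2\le2T\sqrt q\,(\sqrt q-q)\le2Tq(1-q).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:upper}(a)]
The bound $\sqrt{8x}$ is \eqref{eq:set} with $S=\{i\}$. For the other bound,
\[
P_t(i)\ip{a_i}{\theta_t^i-\theta_t}=P_t(i)(1-P_t(i))\ip{a_i}{\theta_t^i-\theta_t^{[K]\setminus\{i\}}}\le2P_t(i)(1-P_t(i)).
\]
By concavity, the expectation of the right side is at most $2p_i(1-p_i)$.
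\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:upper}(b)]
Assume $q=p(S)>0$ and put $\lambda=\sqrt{d/q}$. By \eqref{eq:one} and Cauchy--Schwarz, $\sum_{i\in S}\rho_i\le2\sqrt{XY}$, where
\[
X=\E\sum_t\sum_{i\in S}\ell_t(i)\big(1+\lambda\sqrt{P_t(i)}\big),\qquad
Y=\E\sum_t\sum_{i\in S}\frac{h_t(i)^2}{1+\lambda\sqrt{P_t(i)}}.
\]
Since $\sum_i\ell_t(i)^2\le d$, we have $\sum_{i\in S}\ell_t(i)\sqrt{P_t(i)}\le\sqrt{dP_t(S)}$. Hence $X\le T(d+\lambda\sqrt{dq})=2dT$.

To bound $Y$, let $\psi(x)=2x\ln\big(1+1/(\lambda\sqrt x)\big)\ge0$, with $\psi(0)=0$. For $x,y>0$ put $u=\lambda\sqrt x$ and $v=\lambda\sqrt y$. Then $\psi'(x)=2\ln(1+1/u)-1/(1+u)$. The inequality $\ln s\ge1-1/s$ gives
\[
\lambda^2\big[\psi(x)+\psi'(x)(y-x)-\psi(y)\big]=2v^2\ln\frac{v(1+u)}{u(1+v)}-\frac{v^2-u^2}{1+u}\ge\frac{(v-u)^2}{1+u}.
\]
By continuity this also holds for $y=0$. Apply it with $x=P_t(i)$ and $y=P_{t+1}(i)$. The linear term has conditional mean zero, so telescoping gives $Y\le\sum_{i\in S}\psi(p_i)$.

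For $i>d$ with $p_i>0$ we have $1+\frac1{\lambda\sqrt{p_i}}\le\frac id\big(1+\frac{\sqrt{qd}}{i\sqrt{p_i}}\big)$. Therefore
\[
\frac Y2\le\sum_{i\in S}p_i\ln\frac id+\sqrt{qd}\sum_{i\in S}\frac{\sqrt{p_i}}i\le\sum_{i\in S}p_i\ln\frac id+q=\sum_{i\in S}p_i\ln\frac{ei}d.
\]
The second inequality uses Cauchy--Schwarz and $\sum_{i>d}i^{-2}\le1/d$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:upper}(c)]
Assume $q=p(S)>0$. Let $\E'$ and $\E'_t$ denote $\E$ and $\E_t$ conditioned further on $\pi^*\in S$. Put $A^*=a_{\pi^*}$ and $A_t=a_{\pi_t}$. Splitting $\theta_t^i-\theta_t$ at $\theta_t^S$ and using \eqref{eq:set} gives
\begin{equation}\label{eq:split}
\sum_{i\in S}\rho_i\le q\sum_{t=1}^T\E'\ip{A^*}{\theta-\theta_t^S}+\sqrt{8Tq}.
\end{equation}
We compare $\theta_t^S$ with a weighted least-squares estimate. With $\Gamma$ from (F1), define
\[
v_t=t\min\Big\{1,\frac q{P_t(S)}\Big\}\mathbf 1\{\pi_t\in S\},\qquad
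W_t=td\,\Gamma+\sum_{s<t}v_sA_sA_s^\top,\qquad
\hat\theta_t=W_t^{-1}\sum_{s<t}v_sA_sr_s.
\]
Both $W_t$ and $\hat\theta_t$ are functions of $\Hist_{t-1}$, and $\norm{a_i}^2_{W_t^{-1}}\le1/t$ for all $i$. Also define
\[
q_t=\min\{P_t(S),q\},\qquad N_t=W_t^{-1/2}\,\E'_t[A^*A^{*\top}]\,W_t^{-1/2},\qquad u_t=\E'\norm{A^*}^2_{W_t^{-1}}=\E'\operatorname{tr}N_t.
\]

\emph{Step 1: the optimal direction is well explored.} We have $W_{t+1}\succeq W_t+v_tA_tA_t^\top$ and $v_t\norm{A_t}^2_{W_t^{-1}}\le1$. The Sherman--Morrison formula therefore gives
\[
\norm{A^*}^2_{W_{t+1}^{-1}}\le\norm{A^*}^2_{W_t^{-1}}-\tfrac12v_t\,(A^{*\top}W_t^{-1}A_t)^2.
\]
Under $\E'_t$, the decisions $\pi^*$ and $\pi_t$ are independent, with laws $P_t(\cdot\mid S)$ and $P_t$. Thus
\[
\E'_t\big[v_t(A^{*\top}W_t^{-1}A_t)^2\big]=tq_t\operatorname{tr}(N_t^2)\ge tq_t(\operatorname{tr}N_t)^2/d.
\]
Since $\E'[1/P_t(S)]=\Prob(P_t(S)>0)/q$, we have $\E'[1/q_t]\le2/q$. Cauchy--Schwarz then gives $\E'[q_t(\operatorname{tr}N_t)^2]\ge qu_t^2/2$, so $u_{t+1}\le u_t-tqu_t^2/(4d)$. As long as $u_{t+1}>0$, this implies $1/u_{t+1}\ge1/u_t+tq/(4d)$. Starting from $u_1\le1$, we obtain
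\begin{equation}\label{eq:u}
u_t\le\Big(1+\frac{qt(t-1)}{8d}\Big)^{-1}\le\frac{16d}{qt^2}.
\end{equation}

\emph{Step 2: the estimation error.} Let $\xi_t=\sum_{s<t}v_sA_s(r_s-\ip{A_s}\theta)$. Given $M$, $\Hist_{t-1}$ and $\pi_t$, the noise in round $t$ has mean zero and variance at most one. This remains true under $\E'$, because $\pi^*$ is a function of $M$. Using $W_{t+1}\succeq W_t$, $v_t\le t$ and \eqref{eq:u},
\[
\E'\norm{\xi_{t+1}}^2_{W_{t+1}^{-1}}-\E'\norm{\xi_t}^2_{W_t^{-1}}\le\E'\big[v_t^2\norm{A_t}^2_{W_t^{-1}}\big]\le t^2\,\E'[q_t\operatorname{tr}N_t]\le t^2qu_t\le16d.
\]
Now $W_t(\hat\theta_t-\theta)=\xi_t-td\,\Gamma\theta$, and $\norm{td\,\Gamma\theta}^2_{W_t^{-1}}\le td\norm\theta_\Gamma^2\le td$. The triangle inequality gives $\E'\norm{\hat\theta_t-\theta}^2_{W_t}\le25dt$. The conditional mean $\theta_t^S$ minimizes $\E'_t\norm{\theta-\cdot\,}^2_{W_t}$, so it satisfies the same bound.

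\emph{Step 3: conclusion.} By Cauchy--Schwarz,
\[
\E'\ip{A^*}{\theta-\theta_t^S}\le\sqrt{25dt\,u_t}\le20d/\sqrt{qt}.
\]
For $S=[K]$, the left side is the expected regret in round $t$. For general $S$, \eqref{eq:split} is at most $40d\sqrt{qT}+\sqrt{8qT}\le42d\sqrt{qT}$.
\end{proof}

\begin{proof}[Proof of the upper bound in Theorem \ref{thm:main}]
Let $k$ attain the minimum in $\Lt$. Apply part (b) to the indices $d<i\le k$ with $\ln(ei/d)\le d$, and part (c) to the other indices $d<i\le k$. For $i>k$ use $\rho_i\le2Tp_i$. As $4^2+42^2\le43^2$, we get $\sum_{i>d}\rho_i\le43\Lt$. Part (a) gives $\sum_{i=2}^d\rho_i\le3\Lh$ and $\rho_1\le3\varphi(T\sum_{i\ge2}p_i)$. The last quantity is at most $3\Lambda$, because $\varphi$ is subadditive and $L_i\ge1$. The total is at most $46\Lambda$.
\end{proof}

\subsection{A Task That Is Hard at Every Scale}\label{app:hard}
Fix $\alpha=2^{-10}$ and $\delta=10^{-4}\alpha$. Let the universal constant $m_0$ be a sufficiently large power of $16$. The numbers $m=16^km_0$, $k\ge0$, are called \emph{levels}. Put $n_m=2^{\alpha m}$ and $\eta_m=e^{-m/256}$. We require in particular that $\sum_m\eta_m\le\delta/2$, where the sum is over the levels.

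\begin{lemma}[Nested codes]\label{lem:codes}
For each level $m$ there are sets $C_m\subseteq U_m\subseteq\{\pm1\}^m$ with $|C_m|=n_m$ and the following properties. Let
\[
Z_m=\{w\in U_m:\ip wc\le m/8\text{ for all }c\in C_m\}.
\]
Then $U_{m_0}=\{\pm1\}^{m_0}$, $\ U_{16m}=(Z_m)^{16}$, and:
\begin{enumerate}
\item[(i)] $\ip c{c'}\le m/8$ for distinct $c,c'\in C_m$;
\item[(ii)] $|Z_m|\ge(1-\eta_m)|U_m|$;
\item[(iii)] for every polynomial $f$ of degree at most $\sqrt m$, the fractions of $C_m$ and of $U_m$ on which $f>0$ differ by at most $n_m^{-1/4}$;
\item[(iv)] for independent uniform $w\in U_m$ and $j\in[m]$, $\ \Prob(w^j\notin U_m)\le\delta$.
\end{enumerate}
\end{lemma}
\begin{proof}
We construct the levels in increasing order. Let $\beta_m=m^{-1}\ln(2^m/|U_m|)$. We have $\beta_{m_0}=0$, and (ii) implies $\beta_{16m}\le\beta_m+2\eta_m$. So at the current level $\beta_m\le\delta$, and $|U_m|\ge2^m/n_m$. By Hoeffding's inequality, for any $c\in\{\pm1\}^m$ and uniform $w\in U_m$,
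\[
\Prob(\ip wc>m/8)\le n_me^{-m/128}.
\]
Since $n_m^2e^{-m/128}\le\eta_m$, property (ii) holds for every choice of $C_m$.

Draw the $n_m$ codewords independently and uniformly from $U_m$. The probability that two draws have inner product above $m/8$, which includes coinciding, is at most $n_m^3e^{-m/128}$. Polynomials of degree at most $\sqrt m$ form a space of dimension $v\le(m+1)^{\sqrt m}$. By (F3) and Hoeffding's inequality, (iii) fails with probability at most $2(2^m+1)^v\exp(-2\sqrt{n_m})$. Both probabilities tend to zero with $m$, so a valid choice exists when $m_0$ is large.

Let $b_m$ be the probability in (iv), so that $b_{m_0}=0$. There are $(1-b_m)m|U_m|$ ordered pairs of neighbors within $U_m$. Passing to $Z_m$ removes at most $2\eta_mm|U_m|$ of them. The probability of leaving $(Z_m)^{16}$ equals that of leaving $Z_m$. Hence $b_{16m}\le b_m+2\eta_m$, which proves (iv).
\end{proof}

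\paragraph{The task.} Fix a level $\bar m$, a multiple $D\ge16\bar m$ of $\bar m$, and $0<\epsilon\le1/(8\bar m)$. For each level $m\le\bar m$, partition $[D]$ into consecutive \emph{blocks} of length $m$. We use a nearest-point task in $\R^D$ (Example~\ref{ex:np}). Its decisions are the origin and the points $x^{J,c}$, where $J$ is a block and $c\in C_{|J|}$. The point $x^{J,c}$ equals $c$ on $J$ and zero elsewhere. Thus level $m$ has $N_m=n_mD/m$ points. For every $z\in[-1,1]^D$, all means lie in $[-3/16,3/16]$.

Let $\nu_0$ be uniform on $(Z_{\bar m})^{D/\bar m}$. Under $\nu_0$, the restriction $z_J$ lies in $Z_{|J|}$ for every block $J$. Hence
\begin{equation}\label{eq:null}
\mu_z(x)\le-\tfrac38\epsilon\norm x^2\quad\text{for every decision }x,
\end{equation}
and the origin is uniquely optimal.

Let $\nu_{J,c}$ be the law obtained by drawing $z\sim\nu_0$ and overwriting $z_J$ with $c$. With $m=|J|$, the point $x^{J,c}$ then has mean $\epsilon m/2$. Every other decision has mean at most zero:
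\begin{itemize}
\item For blocks disjoint from $J$, nothing has changed.
\item For blocks strictly inside $J$, \eqref{eq:null} still holds, because $c\in U_m$.
\item For the block $J$ itself, this follows from (i).
\item For a block of length $m'\ge16m$ containing $J$, the inner product is at most $m'/8+2m\le m'/4$.
\end{itemize}
Write $\Reg_0$ and $\Reg_{J,c}$ for an agent's expected regret under $\nu_0$ and $\nu_{J,c}$. Let $x_t$ be the point played in round $t$, and $x_{t,J}$ its restriction to $J$.

\begin{lemma}[Codewords are hard to detect]\label{lem:hide}
Fix a block $J$ of length $m$, and fix the coordinates of $z\in\{\pm1\}^D$ outside $J$. Consider a deterministic agent with $\epsilon^2\sum_t\norm{x_{t,J}}^2\le\delta m$ on every reward sequence. Let $Q_w$ be the law of the rewards $r\in\{\pm1\}^T$ when $z_J=w$. Let $Q_U$ and $Q_C$ be the averages of $Q_w$ over $U_m$ and $C_m$. Then their total variation distance is at most $0.04$.
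\end{lemma}
\begin{proof}
Write $\E_U$ and $\E_C$ for averages over $w\in U_m$ and $w\in C_m$. Put $F_r(w)=Q_w(r)/Q_U(r)$ and $\tau=n_m^{1/8}$. In this proof, $\Prob$ is the joint law of a uniform $w\in U_m$ and $r\sim Q_w$.

\emph{Step 1: the likelihood ratio is rarely large.} Flipping coordinate $j$ changes the mean in round $t$ by $2\epsilon|x_{t,j}|$. By (F4), $\sum_j\KL{Q_w}{Q_{w^j}}\le8\delta m$ for every $w$. Apply (F2) to the functions
\[
f_r(w)=\big(\mathbf 1\{w\in U_m\}\,Q_w(r)\,2^m/|U_m|\big)^{1/2},
\]
and sum over $r$. The left side becomes $I(w;r)+\ln(2^m/|U_m|)$. On the right, pairs of neighbors within $U_m$ contribute at most $4\delta m$, by (F4). Pairs with exactly one end in $U_m$ contribute at most $\delta m$, by (iv). So $I(w;r)=\E\ln F_r(w)\le5\delta m$. The negative part of $\ln F_r(w)$ has expectation at most $\E[1/F_r(w)]=1$. By Markov's inequality, for large $m_0$,
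\begin{equation}\label{eq:rare}
\Prob(F_r(w)>\tau)\le\frac{5\delta m+1}{\ln\tau}\le0.01.
\end{equation}

\emph{Step 2: its logarithm is close to a polynomial of low degree.} Fix $r$, which fixes every $x_t$. Let $\mu_t$ be the value of $\mu_z(x_t)$ when $z_J=0$. Up to an additive constant, $\ln F_r(w)$ equals
\[
\sum_t\ln(1+s_t(w)),\qquad\text{where}\quad s_t(w)=\frac{r_t\,\epsilon\ip{x_{t,J}}w}{1+r_t\mu_t}.
\]
Each $s_t$ is linear in $w$. On the cube, $|s_t|\le1/2$ and $\sum_ts_t^2\le2m\epsilon^2\sum_t\norm{x_{t,J}}^2\le m^2$. Truncating the series of $\ln(1+s)$ at degree $\sqrt m$ causes an error of at most $4s^22^{-\sqrt m}$ when $|s|\le1/2$. Hence there is a polynomial $g$ of degree at most $\sqrt m$ with
\[
|\ln F_r-g|\le4m^22^{-\sqrt m}\le0.01\quad\text{on }\{\pm1\}^m.
\]

\emph{Step 3: comparing the averages.} Since $\min\{e^g,\tau\}=\int_0^\tau\mathbf 1\{g>\ln s\}\,ds$, property (iii) gives
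\[
\E_C\min\{e^g,\tau\}\ge\E_U\min\{e^g,\tau\}-\tau n_m^{-1/4}.
\]
For large $m_0$ we have $\tau n_m^{-1/4}\le0.01$. Also $\E_U\min\{F_r,\tau\}\le\E_UF_r=1$. Therefore
\[
\frac{Q_C(r)}{Q_U(r)}=\E_CF_r\ge e^{-0.02}\,\E_U\min\{F_r,\tau\}-0.01\ge\E_U\min\{F_r,\tau\}-0.03.
\]
The right side is at most one, so it also bounds $\min\{1,Q_C(r)/Q_U(r)\}$ from below. Multiply by $Q_U(r)$, sum over $r$ and use \eqref{eq:rare}:
\[
\sum_r\min\{Q_U(r),Q_C(r)\}\ge\Prob(F_r(w)\le\tau)-0.03\ge0.96.\qedhere
\]
\end{proof}

\begin{proposition}\label{prop:hard}
Suppose a deterministic agent has $\Reg_0<\delta D/(100\epsilon)$. Then for every level $m\le\bar m$, the average of $\Reg_{J,c}$ over the $N_m$ points of level $m$ is at least $\epsilon mT/8$.
\end{proposition}
\begin{proof}
Fix $m$. For a block $J$ of length $m$, let $E_J$ be the set of reward sequences on which at least one of the following occurs:
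\begin{itemize}
\item $\epsilon^2\sum_t\norm{x_{t,J}}^2>\delta m$;
\item the points $x^{J,c}$, $c\in C_m$, are played in more than $T/2$ rounds in total.
\end{itemize}
By \eqref{eq:null}, under $\nu_0$ we have $\sum_J\E[\epsilon^2\sum_t\norm{x_{t,J}}^2]\le\frac83\epsilon\Reg_0<0.03\,\delta D$. By Markov's inequality, the first event has probability at most $0.03$ on average over the $D/m$ blocks. The second occurs for at most one of the $D/m\ge16$ blocks. So the average of $\Prob_{\nu_0}(E_J)$ is at most $0.1$.

Let $\nu_J$ be the law obtained by drawing $z\sim\nu_0$ and replacing $z_J$ with an independent uniform element of $U_m$. We claim that $\nu_J$ is within $\delta$ of $\nu_0$ in total variation. In $\nu_0$, replace the factor $Z_{\bar m}$ that contains $J$ by $U_{\bar m}$. By (ii), this changes the law by at most $\eta_{\bar m}$. If $\bar m>m$, the new factor is a product of copies of $Z_{\bar m/16}$, and we repeat the replacement on the copy that contains $J$, down to level $m$. We reach a law within $\delta/2$ of $\nu_0$ under which $z_J$ is uniform on $U_m$ and independent of the rest. Restoring the marginal outside $J$ costs at most another $\delta/2$. This proves the claim.

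Modify the agent so that it switches permanently to the origin just before $\epsilon^2\sum_t\norm{x_{t,J}}^2$ would exceed $\delta m$. On reward sequences outside $E_J$ the two agents act identically, so the set $E_J$ has the same probability for both under every $z$. Apply Lemma~\ref{lem:hide} to the modified agent, and average over the coordinates outside $J$:
\[
\frac1{n_m}\sum_{c\in C_m}\Prob_{\nu_{J,c}}(E_J)\le\Prob_{\nu_J}(E_J)+0.04\le\Prob_{\nu_0}(E_J)+\delta+0.04.
\]
The average over $J$ is less than $1/2$. Under $\nu_{J,c}$ and outside $E_J$, at least $T/2$ rounds each cost at least $\epsilon m/2$.
\end{proof}

\subsection{Proof of the Lower Bound in Theorem \ref{thm:main}}\label{app:lower}
Write $V=\BR^*(p,d,T)$. The next lemma turns a nearest-point task into a task whose optimal decision is unique and has law exactly $p$.

\begin{lemma}\label{lem:group}
Consider a nearest-point task in $\R^D$ with points $y_0,\dots,y_N$. Let $\sigma_0,\dots,\sigma_N$ be finitely supported laws of $z$, such that under $\sigma_j$ the point $y_j$ is uniquely optimal and all means lie in $[-\frac12,\frac12]$. Assume either that $D\le d-2$, or that $D\le d-1$ and each $\sigma_j$ is the point mass at $y_j$. Then for any disjoint nonempty sets $G_1,\dots,G_N\subseteq[K]$ of even indices,
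\[
V\ge\min_{\text{deterministic agents}}\Big\{\tfrac12\Reg_0+\sum_{j=1}^Np(G_j)\Reg_j\Big\},
\]
where $\Reg_j$ is the expected regret under $\sigma_j$.
\end{lemma}
\begin{proof}
Let $G_0$ consist of all other indices. It contains the odd ones, so $p(G_0)\ge1/2$. Fix a small $\gamma>0$.

If $D\le d-2$, assign to $i\in G_j$ the point $(y_j,\gamma i)\in\R^{D+1}$. To draw the model, draw $i\sim p$, then draw $z\sim\sigma_j$ for the group $G_j$ containing $i$, and use $(z,\gamma i)$. In the other case, assign to $i\in G_j$ the point $y_j+\gamma ie_1$, and use the point of $i\sim p$ as the model. In both cases $i$ is the unique nearest point, and the task is linear in dimension at most $d$.

The Bayesian regret is minimized by one of finitely many deterministic agents, and the regret of each is continuous in $\gamma$. At $\gamma=0$ the decisions are copies of $y_0,\dots,y_N$. Each agent then acts as an agent for the original task, with regret $\sum_{j\ge0}p(G_j)\Reg_j$. Let $\gamma\to0$.
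\end{proof}

The head is handled by the construction of \cite{pareto}.

\begin{lemma}\label{lem:head}
$V\ge\Lh/256$ and $V\ge\varphi(T(1-p_1))/256$.
\end{lemma}
\begin{proof}
Take $N\le d-1$ disjoint nonempty sets $G_j$ of even indices. Put $w_j=p(G_j)$ and $\Delta_j=1/(2\max\{1,\sqrt{Tw_j}\})$. Apply Lemma~\ref{lem:group} with $\epsilon=1$, $y_0=0$, $y_j=\sqrt{\Delta_j}\,e_j$ and point masses. Under $\sigma_0$ the mean of $y_j$ is $-\Delta_j/2$. Under $\sigma_j$ it is $\Delta_j/2$, and the other means are unchanged.

Let $T_j$ be the expected number of plays of $y_j$ under $\sigma_0$. The objective in Lemma~\ref{lem:group} equals $\sum_j(T_j\Delta_j/4+w_j\Reg_j)$. If $T_j\ge1/(64\Delta_j^2)$, the $j$th term is at least $\varphi(Tw_j)/128$. Otherwise $T_j<T/16$, so under $\sigma_0$ the point $y_j$ is played more than $T/2$ times with probability at most $1/8$. By (F4) and Pinsker's inequality, this probability is at most $1/8+\Delta_j\sqrt{T_j}\le1/4$ under $\sigma_j$. Then $w_j\Reg_j\ge\frac3{16}w_jT\Delta_j=\frac3{32}\varphi(Tw_j)$. Hence
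\[
V\ge\frac1{128}\sum_j\varphi(Tw_j).
\]
For the first claim take $G_j=\{2j\}$ with $2j\le\min\{d,K\}$. For the second take one set that contains all even indices. In both cases use $p_{2j}\ge p_{2j+1}$.
\end{proof}

It remains to prove $V\gtrsim\Lt$. If $d<16m_0+2$, this follows from $\Lt\le d\,\varphi(T(1-p_1))$ and Lemma~\ref{lem:head}. So assume $d\ge16m_0+2$ and $\Lt>0$. For $B>0$ define
\[
\Phi(B)=T\sum_{i>d}p_i\min\{1,dL_i/B\}.
\]

\emph{Step 1: a reduction.} It suffices to prove
\begin{equation}\label{eq:goal}
V\gtrsim\min\{B,\Phi(B)\}\qquad\text{for all }B\ge d.
\end{equation}
Indeed, $\Phi$ is constant on $(0,d]$, so \eqref{eq:goal} extends to all $B>0$. Let $k$ be the largest index in $(d,K]$ with $dL_k\le B$, or $k=d$ if there is none. This choice of $k$ shows that $\Lt\le\sqrt{B\Phi(B)}+\Phi(B)$. For $B=\Lt/2$ it follows that $\Phi(B)\ge B$, and then \eqref{eq:goal} gives $V\gtrsim\Lt$.

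Fix $B\ge d$ and put $s_m=dn_m$. Write $\Phi(B)=\Phi_1+\Phi_2$, where $\Phi_1$ collects the indices $d<i\le s_{m_0}$. There are $O(d)$ such indices, each with $p_i\le p_d$ and $L_i=O(1)$. Thus $\Phi_1\lesssim dTp_d\min\{1,d/B\}$, and
\[
\min\{B,\Phi_1\}\le\min\{\Phi_1,\sqrt{B\Phi_1}\}\lesssim d\,\varphi(Tp_d)\le2\Lh\lesssim V.
\]
So we only need to show $V\gtrsim\min\{B,\Phi_2\}$, and may assume $\Phi_2>0$.

\emph{Step 2: choosing the task.} Let $\epsilon=d/(8m_0B)$. Let $\bar m$ be the largest level not exceeding $\min\{(d-2)/16,\,1/(8\epsilon)\}$; this minimum is at least $m_0$. Let $D=\bar m\lfloor(d-2)/\bar m\rfloor$. These parameters are admissible in Appendix~\ref{app:hard}, and $d/2\le D\le d-2$. Moreover,
\begin{equation}\label{eq:params}
D/\epsilon\ge B,\qquad\epsilon\bar m\gtrsim\min\{1,d^2/B\}.
\end{equation}
Put $s_m^+=s_{16m}$ for $m<\bar m$ and $s_{\bar m}^+=\infty$. Let $q_m=\sum_{s_m<i\le s_m^+}p_i$. If $m<\bar m$ and $s_m<i\le s_m^+$, then $L_i\le1+16\alpha m\le m$, so $\epsilon m\gtrsim dL_i/B$. At level $\bar m$ we use \eqref{eq:params} and $L_i\le d$. Together these give
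\begin{equation}\label{eq:phi2}
T\sum_{m\le\bar m}q_m\,\epsilon m\gtrsim\Phi_2.
\end{equation}

\emph{Step 3: assigning indices to points.} Discard the points of every level with $q_m=0$. This only restricts the agent, so Proposition~\ref{prop:hard} still applies. For each remaining level $m=16^km_0$, take the indices
\[
i\in[K]\cap(s_m/2,\,s_m^+]\quad\text{with}\quad i\equiv2k\pmod4.
\]
Split them into $N_m$ groups by their residue modulo $4N_m$, and give one group to each point of level $m$. All these indices are even. Adjacent levels use different residues modulo $4$, and other pairs of levels use disjoint intervals. So all groups are disjoint.

Let $G$ be a group of level $m$. Since $4N_m\le s_m/2$, each $i\in[K]\cap(s_m,s_m^+]$ has some $g\in G$ with $i-4N_m<g\le i$, and then $p_g\ge p_i$. Each $g$ serves at most $4N_m$ indices. Hence $p(G)\ge q_m/(4N_m)>0$.

Lemma~\ref{lem:group} and Proposition~\ref{prop:hard} now give
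\[
V\ge\min\Big\{\frac{\delta D}{200\,\epsilon},\ \sum_{m\le\bar m}\frac{q_m}4\cdot\frac{\epsilon mT}8\Big\}\gtrsim\min\{B,\Phi_2\},
\]
by \eqref{eq:params} and \eqref{eq:phi2}. This proves \eqref{eq:goal} and completes the proof of Theorem~\ref{thm:main}.\qed

\subsection{Proof of Corollary \ref{cor:minimax}}
\begin{lemma}\label{lem:spread}
Let $d\le N\le K$ and $0<q\le1/2$. If $p_1=1-q$ and $p_2=\dots=p_N=q/(N-1)$, then $\Lambda\gtrsim\min\{Tq,\sqrt{dTqL_N}\}$.
\end{lemma}
\begin{proof}
If $N\le4d$, then $L_N\le3$ and $\Lh=(d-1)\varphi(Tq/(N-1))\gtrsim\min\{Tq,\sqrt{dTq}\}$. Suppose $N>4d$, and consider any $k$ in the definition of $\Lt$. If $k\le3N/4$, then $T\sum_{i>k}p_i\ge Tq/4$. Otherwise the indices $N/2\le i\le k$ have total mass at least $q/4$. Each of them exceeds $d$ and has $L_i\ge L_N/2$.
\end{proof}
For every $p$ we have $\Lh\le\min\{T,\sqrt{dT}\}$ and $\Lt\le\min\{T,\sqrt{dTL_K}\}$. Lemma~\ref{lem:spread} with $N=K$ and $q=1/2$ gives a matching $p$. The corollary follows from Theorem~\ref{thm:main}.\qed

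\section{Proofs for Section \ref{sec:info}}\label{app:info}
\subsection{Proof of Theorem \ref{thm:mi}}
Put $u=\err_K(R)$. Since $K\le2^d$, we have $L_K\asymp\ln(eK/d)$.

\emph{Lower bound.} A filter combined with an agent is itself an agent, so Corollary~\ref{cor:minimax} gives the second term. For the first, a maximal $\frac14$-separated subset of the unit ball of $\R^{d-1}$ has at least $4^{d-1}\ge K$ points, by comparing volumes. Take the nearest-point task on $K$ of them, with $\epsilon=1/2$ and $z$ uniform among these points. All means lie in $[-1,1]$, and every wrong decision costs at least $1/64$. Since $I(\pi^*;\pi_t)\le I(\pi^*;\tilde\Hist_T)\le R$, Fano's inequality gives $\Prob(\pi_t\ne\pi^*)\ge u$ in every round. So the regret is at least $Tu/64$.

\emph{Upper bound.} Fix a task. Let $P^j=P(\cdot\mid\pi^*=j)$ if $p_j>0$, and $P^j=P$ otherwise. Put $\beta=uK/(K-1)$, so that $\beta\le\min\{1,2u\}$. Before the game, the filter tosses a hidden coin.
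\begin{itemize}
\item With probability $1-\beta$, it passes on all rewards. In this case set $(\tilde\pi,\tilde M)=(\pi^*,M)$.
\item With probability $\beta$, it draws $\tilde\pi$ uniformly from $[K]$ and $\tilde M\sim P^{\tilde\pi}$. It then reports rewards simulated from $\tilde M$.
\end{itemize}
The agent runs Thompson sampling for $P$ as if its observations were the true rewards. By Corollary~\ref{cor:minimax}, its regret is at most $2\beta T+O(\min\{T,\sqrt{dTL_K}\})$.

Given the coin, $\pi^*$ and $\tilde\pi=j$, the model $\tilde M$ has law $P^j$. Thus $\pi^*\to\tilde\pi\to\tilde M\to\tilde\Hist_T$ is a Markov chain. Given $\pi^*$, the index $\tilde\pi$ equals $\pi^*$ with probability $1-u$ and is otherwise uniform on the other indices. Hence
\[
I(\pi^*;\tilde\Hist_T)\le I(\pi^*;\tilde\pi)\le\ln K-H_2(u)-u\ln(K-1)=R,
\]
as required.\qed

\subsection{Proof of Theorem \ref{thm:entropy}}
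Put $\kappa=\ln(eK/d)/\ln(eK)$, and note that $\ln(eK)\asymp\ln K$.

\emph{Upper bound.} Since $p_i\le1/i$, we have $\sum_ip_i\ln i\le H(p)\le R$. The ratio $\ln(ei/d)/\ln(ei)$ increases with $i$. So $\kappa\ge1/\ln(ed)$, and $L_i\le\kappa\ln(ei)$ for $d<i\le K$. Taking $k=K$ gives
\[
\Lt^2\le dT\min\{d,\kappa(1+R)\}\lesssim dT\min\{d,\kappa R\}.
\]
By Cauchy--Schwarz, $\Lh^2\le dT$, and also
\[
\Lh^2\le T\Big(\sum_{i=2}^dp_i\ln i\Big)\Big(\sum_{i=2}^d\frac1{\ln i}\Big)\lesssim\frac{dTR}{\ln(ed)}\le dT\kappa R.
\]
Now apply Theorem~\ref{thm:main}.

\emph{Lower bound.} Use Lemma~\ref{lem:spread} with $N=\min\{K,4^d\}$ and $q=\min\{1/10,\,R/(2\ln N)\}$. Since $H_2(1/10)<\frac12\ln2$, this distribution has entropy at most $H_2(q)+q\ln N\le R$. Both $L_N$ and $1/q$ are $O(\ln K)$, so $T\ge d\ln^2K$ implies $Tq\gtrsim\sqrt{dTqL_N}$. Thus $\Lambda\gtrsim\sqrt{dTqL_N}$.

If $N=K$, then $q\ge R/(10\ln K)$ and $L_N\ge\frac12\ln(eK/d)$, so $qL_N\gtrsim\kappa R$. If $N=4^d$, then $L_N=d$, so $qL_N\gtrsim\min\{d,R\}\ge\min\{d,\kappa R\}$. Theorem~\ref{thm:main} completes the proof.\qed

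\end{document}
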